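# On the Number of Experiments Needed to Identify All Direct Causes in Positive Discrete Networks with Boundedly Many Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $O(\log N)$ randomly chosen experiments determine, with high probability, all direct causal relations among $N$ observed vertices of a DAG whose latent variables have a bounded number $r$ of joint states. We assume that the variables are finite-valued, that all conditional probabilities are positive, that every edge or latent-mediated path between observed variables has some effect, and that each experiment yields the exact distribution of the observed variables. We assume no sparsity, functional form or genericity. For each fixed $r\ge2$ the order $\log N$ is optimal in the worst case, even for adaptive strategies. A strategy that is never wrong needs $N$ experiments in the worst case, even with a single binary latent variable. In this setting, then, the logarithmic growth conjectured by Eberhardt, Glymour and Scheines holds for random designs and fails for deterministic ones. If at most $K\ge4r$ variables may be randomized at once, the number of experiments for fixed $r\ge 2$ lies between order $(N/K)^{r-1}$ and order $(N/K)^{2r}\log N$.

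## 1 THE PROBLEM

A culture of cells may contain two or three cell types that the experimenter cannot tell apart. Cell type is then an unmeasured common cause of the expression of every gene. It carries very little information, but it can destroy most of the independence relations on which causal search relies. How many experiments does such a variable cost?

Eberhardt, Glymour and Scheines (2005) found that without latent variables the worst case number of experiments for $N$ variables is $\lfloor\log_2N\rfloor+1$. They noted that mixed populations fall outside this result. They also conjectured that $2\log_2N$ experiments suffice when the observed variables are only some of the vertices of a DAG. Without further assumptions the conjecture fails, since some edges can be settled only by randomizing nearly all variables together (Eberhardt, 2013).

Logarithmic and polylogarithmic bounds have since been obtained by restricting the mechanisms or the graph. Hyttinen et al. (2011, 2012) treat noisy-OR and linear mechanisms. Kocaoglu et al. (2017) find the ancestral relations with $O(\log N)$ experiments, and the direct causes with $O(d\log^2N)$ random experiments when the degree is $d$. Addanki et al. (2020) use $O((\tau+1)\log N)$ random experiments, where $\tau$ counts certain colliders between a pair of variables. In a dense graph with one binary common cause, $d$ and $\tau$ can both be of order $N$.

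For mixed populations, Mazaheri et al. (2026) recover a Markov equivalence class from passive data when the graph is sparse and the parameters are generic. Varıcı et al. (2024) allow the subpopulations to have conflicting causal orders, and use $O(N^2)$ experiments. We leave the graph and the form of the mechanisms free, and bound the number of latent states.

Let $V=[N]=\{1,\dots,N\}$ index the observed variables, with $N\ge2$. We call $i$ a *direct cause* of $j$ if, for some setting of all the other observed variables, changing the value assigned to $X_i$ changes the distribution of $X_j$. An *$r$-model* is a causal Bayes net on finite-valued observed and latent variables that meets three conditions.

1. The latent variables have at most $r$ joint states. They may lie anywhere in the DAG.
2. All conditional probabilities are positive.
3. If the DAG has an edge from $X_i$ to $X_j$, or a directed path between them with only latent interior vertices, then $i$ is a direct cause of $j$.

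Condition 3 gives edges the meaning they have in Eberhardt et al. (2005). It follows from faithfulness in every experiment, and is much weaker. We write $D$ for the graph of direct causes. It is acyclic, since direct causes are ancestors.

An experiment independently randomizes some observed variables over their whole ranges. We name it by the set $S$ of variables that it leaves *free*. An oracle returns the resulting distribution of the observed variables. Equivalently, for every assignment $x$ to all of them, it returns

$$Q(S,x)=P\big(X_S=x_S\mid do(X_{V\setminus S}=x_{V\setminus S})\big)=\sum_h w_h(x)\prod_{j\in S}a_{hj}(x).\tag{1}$$

Here $h$ ranges over the latent states, $w_h(x)$ is the product of the conditional probabilities of the latent variables, and $a_{hj}(x)$ is the conditional probability of $x_j$. Thus $i\to j$ is in $D$ exactly when $Q(\{j\},x)\ne Q(\{j\},x')$ for some $x,x'$ differing only at $i$. We call such $x,x'$ *witnesses* for the edge.

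Given $r$, how many experiments are needed to find $D$? The worst case is taken over all $r$-models, with all finite ranges. The table gives our answer together with the known answer for faithful models without latent variables.

| | Deterministic design | Random design |
|---|---|---|
| No latent variables | $\lfloor\log_2N\rfloor+1$ (Eberhardt et al., 2005) | $\Theta(\log\log N)$ (Hu et al., 2014) |
| $r$-models, fixed $r\ge2$ | $N$ (Theorem 3.8) | $\Theta(\log N)$, with error probability at most $1/N$ (Theorems 3.6, 3.7) |

## 2 THE $r=2$, $N=3$ CASE

Let $H$ be a hidden fair coin. Given $H$, the binary variables $X_1$ and $X_2$ are independent. Each equals 1 with probability $1/3$ if $H=0$ and $2/3$ if $H=1$. In a first model, $X_3$ is an unrelated fair coin. A second model differs only when $X_1=X_2=1$. There the probability that $X_3=1$ is raised by $1/5$ if $H=0$ and lowered by $1/10$ if $H=1$.

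Suppose an experiment leaves $X_3$ free, together with $k$ of the other two variables. The two values of $Q(S,(1,1,1))$ differ by

$$\frac1{10}\Big(\frac13\Big)^k-\frac1{20}\Big(\frac23\Big)^k .$$

This is nonzero at $k=0$, so $X_1$ and $X_2$ are direct causes of $X_3$ in the second model. It vanishes at $k=1$, and the two models agree in all three single-variable experiments. Confounding can therefore be tuned to hide an edge from a given list of experiments.

However, a nonzero sum of two exponentials has at most one zero, so the edge cannot be hidden at $k=2$ as well. In general, a few latent states cannot hide an edge from nearly all experiments, and this suggests choosing the experiments at random.

The difficulty is that a rival model may be fitted after the experiments have been chosen. At a single $x$ it has about $rN$ parameters in (1), far more than the number of experiments. We overcome this by adding the variables one at a time in causal order. At each step the data force the rival to agree with the true model on all but boundedly many variables.

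## 3 THE NUMBER OF EXPERIMENTS FOR ARBITRARY $r$-MODELS

A *character* is a function on the subsets of a finite set of the form $a(S)=\prod_{j\in S}a_j$, with all $a_j>0$. Two characters $a,b$ *differ at* $j$ if $a_j\ne b_j$. An *$R$-sum* is a real linear combination of at most $R$ characters. An *$r$-mixture* is a combination of $r$ listed characters, not necessarily distinct, with positive coefficients.

By (1), $Q(\cdot,x)$ is an $r$-mixture for each $x$. Fixing whether certain elements belong to $S$ turns an $R$-sum into an $R$-sum on the remaining elements. We write $\Pr_p$ for probability when $S$ contains each element independently with probability $p$.

**Lemma 3.1** *Let $g$ be an $R$-sum with $g(\emptyset)\ne0$, and let $n=2R+1$. Then*

$$\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\Pr\nolimits_{k/n}[g(S)\ne0]>\frac12 .$$

**Proof:** Write $g=\sum_lc_la_l$. Give the elements independent uniform colors in $[n]$, and let $B_t$ be the set of elements of color at most $t$. The $n\times n$ matrix

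$$M_{st}=\sum_lc_l\,\frac{a_l(B_t)}{a_l(B_s)}$$

has rank at most $R$. For $s\le t$ its entry is $g(B_t\setminus B_s)$, so its diagonal entries are nonzero.

Suppose at most $R$ entries above the diagonal were nonzero. Deleting one index for each would leave a triangular principal submatrix of size at least $R+1$ with nonzero diagonal, which is impossible. So every coloring gives at least $R+1>n/2$ nonzero entries above the diagonal.

There are $n-k$ pairs with $t-s=k$, and for each of them $B_t\setminus B_s$ has law $\Pr_{k/n}$. Take expectations and divide by $n$. □

The next proof borrows the polarization martingale of Arıkan (2009), in the form for sums and intersections of subspaces that arises with linear channels (Nasser and Telatar, 2016).

**Lemma 3.2** *Let $g=\sum_{l=1}^Rc_la_l$, with $c\neq 0$. If every two of the characters differ at $2R^2$ or more elements, then $\Pr_{1/2}[g(S)\ne0]\ge1/(2R)$.*

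**Proof:** Put $u(S)=(a_l(S))_{l\le R}$ and $A_j=\mathrm{diag}(a_{1j},\dots,a_{Rj})$. For a subspace $W\subseteq\mathbb R^R$ and a set $J$ of elements, let $F(W,J)$ be the probability that $u(S)$ is not orthogonal to $W$, where $S$ is a uniform subset of $J$. We must bound $F(W_0,J_0)$, where $W_0$ is spanned by $c$ and $J_0$ is the whole set.

For $j\in J$ and $J'=J\setminus\{j\}$,

$$2F(W,J)=F(W,J')+F(A_jW,J')\ge F(W\cap A_jW,J')+F(W+A_jW,J').\tag{2}$$

The equality comes from conditioning on whether $j\in S$. For the inequality, a vector not orthogonal to the sum fails to be orthogonal to at least one of the two spaces, and a vector not orthogonal to the intersection fails for both.

Run the following process from $(W_0,J_0)$ for $T=2R^2$ steps. If $W$ is spanned by coordinate vectors, or is zero, do nothing. Otherwise *move*: choose $j\in J$ with $A_jW\ne W$, delete $j$ from $J$, and replace $W$ by $W\cap A_jW$ or $W+A_jW$ according to a fair coin.

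Such a $j$ always exists. Fewer than $T$ elements have been deleted, so for all $l\neq l'$ the characters $a_l,a_{l'}$ differ at some $j(l,l')\in J$. The matrix

$$\prod_{l'\ne l}\big(A_{j(l,l')}-a_{l',j(l,l')}\,\mathrm{Id}\big)$$

is a nonzero multiple of the projection on coordinate $l$. Hence a space invariant under every $A_j$ with $j\in J$ is a coordinate subspace.

The dimension $d_t=\dim W_t$ is a martingale in $[0,R]$ that starts at 1. Therefore $\Pr[W_T\ne0]\ge1/R$. Each move changes the dimension by at least 1, so the expected number of moves is at most $E[d_T^2]-1\le R-1$. If $W_T$ is not a coordinate subspace, all $T$ steps were moves, and this has probability less than $1/(2R)$.

So with probability at least $1/(2R)$, $W_T$ is a nonzero coordinate subspace. In that case $F(W_T,J_T)=1$, because $u(S)$ has positive entries. By (2), $F(W_0,J_0)\ge E[F(W_T,J_T)]\ge1/(2R)$. □

Say that a mixture $f'$ is *$k$-near* a mixture $f$ if there is a set $E$ of at most $k$ elements such that each character of $f'$ agrees outside $E$ with some character of $f$. Put $\rho=16r^3$. The next lemma is an approximate counterpart of uniqueness theorems for tensor decompositions, such as that of Lovitz and Petrov (2023), which concern the case $f=f'$.

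**Lemma 3.3** *If $f,f'$ are $r$-mixtures and $f'$ is not $\rho$-near $f$, then $\Pr_{1/2}[f(S)\ne f'(S)]\ge1/(4r)$.*

**Proof:** Let $R=2r$ and begin with $E=\emptyset$. Call two of the $R$ characters equivalent if they agree outside $E$. As long as two inequivalent characters differ at fewer than $2R^2$ elements outside $E$, add those elements to $E$. Each addition merges classes, so at the end $|E|\le2R^3=\rho$. By hypothesis, some class then contains only characters of $f'$.

Condition on $S\cap E$ and collect the terms of $f'-f$ by class. The class just found has a positive coefficient. There are at most $R$ classes, and any two differ at $2R^2$ or more elements. Lemma 3.2 gives the bound for each value of $S\cap E$. □

Call a distribution $\mu$ on experiments *$\varepsilon$-sensitive* if it has the following two properties.

- **(a)** For every $2r$-sum $g$ on $V$ and all $i\ne j$ with $g(\{j\})\ne0$, we have $\mu[\,i\notin S,\ g(S)\ne0\,]\ge\varepsilon$.
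- **(b)** For all $r$-mixtures $f,f'$ on $V$ with $f'$ not $\rho$-near $f$, we have $\mu[f(S)\ne f'(S)]\ge\varepsilon$.

**Lemma 3.4** *There is an absolute constant $C$ for which the following holds. Let $f$ be an $r$-mixture on $V$, and draw $S_1,\dots,S_m$ independently from an $\varepsilon$-sensitive $\mu$, where $0<\eta<1$ and*

$$m\ge \frac C\varepsilon\Big(r^3\log N+r^4\log\frac{2r}\varepsilon+\log\frac1\eta\Big).$$

*With probability at least $1-\eta$, every $r$-mixture $f'$ such that*

$$f'(S_k\cap[t])=f(S_k\cap[t])\quad\text{for all }k\le m,\ t\le N\tag{3}$$

*also satisfies $f'(\{j\})=f(\{j\})$ for all $j$.*

**Proof:** We use two published bounds.

- A list of $M$ polynomials of degree at most $d$ in $n$ variables has at most $\binom{Md+n}{n}\le(Md+1)^n$ patterns of vanishing and nonvanishing (Rónyai et al., 2001).
- Suppose a family of events cuts out at most $\Pi$ subsets from any $2m$ points, and $m\ge8/\gamma$. The probability that $m$ independent draws all miss some event of the family having probability greater than $\gamma$ is at most $2\Pi\,2^{-\gamma m/2}$ (Haussler and Welzl, 1987; Blumer et al., 1989).

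Write $f_t(S)=f(S\cap[t])$. This is the $r$-mixture obtained by setting all factors beyond $t$ equal to 1. Define $f'_t$ likewise.

Fix $t$. An $r$-mixture $g$ that is $(\rho+1)$-near $f_t$ is specified by the set $E$, a choice of one character of $f_t$ for each of its own characters, and at most $r(\rho+2)$ real parameters. These parameters are its coefficients and its factors in $E$. For each $S$, the difference $g(S)-f_t(S)$ is a polynomial of degree at most $\rho+2$ in them. So for the events $\{g\ne f_t\}$ we may take

$$\Pi=(N+1)^{\rho+1}\,r^r\,\big(2m(\rho+2)+1\big)^{r(\rho+2)}.$$

Then $\log\Pi=O(r^3\log N+r^4\log(2rm))$. Take $\gamma=\varepsilon/2$. For $C$ large enough, $2\Pi\,2^{-\gamma m/2}\le\eta/N$. Hence, with probability at least $1-\eta$, the following holds for all $t$:

> (∗) Every $r$-mixture $g$ that is $(\rho+1)$-near $f_t$ and agrees with it at $S_1,\dots,S_m$ satisfies $\mu[g\ne f_t]<\varepsilon$.

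Assume (∗), and let $f'$ be any $r$-mixture satisfying (3). We show by induction that $f'_t$ is $\rho$-near $f_t$. At $t=0$ all characters coincide. If the claim holds at $t-1$, adding $t$ to $E$ shows that $f'_t$ is $(\rho+1)$-near $f_t$. By (3) and (∗), $\mu[f'_t\ne f_t]<\varepsilon$. Property (b) now implies that $f'_t$ is $\rho$-near $f_t$.

At $t=N$ this argument gives $\mu[f'\ne f]<\varepsilon$. By property (a), $f'-f$ vanishes at every singleton. □

**Lemma 3.5** *Let $\mu$ be $\varepsilon$-sensitive and $0<\delta<1$. There is a procedure that draws*

$$m=O\Big(\varepsilon^{-1}\big(r^3\log(N/\delta)+r^4\log(2r/\varepsilon)\big)\Big)$$

*experiments independently from $\mu$ and, for every $r$-model, returns $D$ with probability at least $1-\delta$.*

**Proof:** Call $P\subseteq V$ *closed* if it contains all direct causes of its members. By condition 3 it then contains all their observed ancestors. Interventions outside $P$ do not affect $X_P$, so

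$$\sum_{x_{S\setminus P}}Q(S,x)=Q(S\cap P,x),\tag{4}$$

and this quantity depends only on $x_P$. Fix one pair of witnesses for each edge of $D$. These are used only in the analysis.

*The order.* Say that $i\in P$ is *quiet* in $P$ if the left side of (4) does not depend on $x_i$ in any performed experiment with $i\notin S$. Start with $P=V$, and repeatedly remove the quiet variable with the smallest label. The proposed causal order is the reverse of the order of removal.

Suppose $P$ is closed. If $i$ has no child in $P$, then $P\setminus\{i\}$ is closed, and $i$ is quiet. If $i$ has a child $j\in P$, with witnesses $x,x'$, then

$$g(S)=Q(S\cap P,x)-Q(S\cap P,x')$$

is a $2r$-sum with $g(\{j\})\ne0$. By (a), $i$ is quiet with probability at most $e^{-\varepsilon m}$.

Compare the procedure with an ideal run that always removes the childless variable with the smallest label. The ideal run depends only on $D$, and visits only closed sets. The two runs coincide except with probability at most $N^2e^{-\varepsilon m}\le\delta/2$. Relabel the variables so that the ideal order is $1,\dots,N$.

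*The edges.* Every $[t]$ is now closed, so (4) supplies $Q(S_k\cap[t],x)$ for all $k,t,x$. Call $(j,x)$ *settled* if all $r$-mixtures that take these values at the sets $S_k\cap[t]$ have the same value at $\{j\}$. The mixture $Q(\cdot,x)$ is one of them, so a settled value equals $Q(\{j\},x)$.

For $i\neq j$, report $i\to j$ if there are $x,x'$ differing only at $i$ for which $(j,x)$ and $(j,x')$ are settled with different values. Given the ideal order, no false edge is ever reported. Every true edge is reported provided its two witnesses are settled. There are at most $N^2$ witnesses, so Lemma 3.4 with $\eta=\delta/(2N^2)$ completes the proof. □

Because unsettled assignments cannot create false edges, no union bound over the exponentially many $x$ is needed.

**Theorem 3.6** *For $0<\delta<1$, there is a random design of*

$$O\big(r^4\log(2r)\,\log(N/\delta)+r^5\log^2(2r)\big)$$

*experiments, all chosen in advance, that determines the direct causes of any $r$-model with probability at least $1-\delta$. The implied constant is absolute.*

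**Proof:** Let $n=4r+1$ and $\Lambda=\sum_{k=1}^{n-1}1/k$. For each experiment choose $p=1/2$ with probability $1/2$, and $p=k/n$ with probability $1/(2k\Lambda)$ for $1\le k<n$. Then leave each variable free independently with probability $p$. Call this distribution $\mu$.

Suppose $g$ is a $2r$-sum with $g(\{j\})\ne0$. Apply Lemma 3.1 to $T\mapsto g(T\cup\{j\})$ on $V\setminus\{i,j\}$. It gives

$$\mu[i\notin S,\ g(S)\ne0]\ \ge\ \sum_{k=1}^{n-1}\frac1{2k\Lambda}\cdot\frac kn\Big(1-\frac kn\Big)\Pr\nolimits_{k/n}[g(T\cup\{j\})\ne0]\ >\ \frac1{4n\Lambda}.$$

By Lemma 3.3, property (b) holds with $1/(8r)$, which is larger. So $\mu$ is $\varepsilon$-sensitive with $\varepsilon^{-1}=4n\Lambda=O(r\log2r)$. Apply Lemma 3.5. □

We turn to necessity. A strategy may now choose each experiment in light of the earlier results, and may toss coins.

**Theorem 3.7** *Let $n=\lfloor\sqrt{N-1}\rfloor$ and $2\le r\le\sqrt n/2$. For any strategy that performs at most $\frac{r-1}2\log_2n-1$ experiments, there is an $r$-model on which it finds $D$ with probability at most $e^{-\sqrt n/16}$.*

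**Proof:** Take a selector variable $X_0$ and $n$ groups of $n$ binary variables. Any variables left over are isolated. Put $s=r-1$. A *site* is a pair $(A,y)$ within one group, with $|A|=s$ and $y\notin A$. The selector is uniform over all sites, and the latent variable $H$ is independent of it and uniform on $[r]$.

When $X_0=(A,y)$ and $H=h$, each variable in $A$ independently equals 1 with probability $\lambda_h=h/(3r)$. The other group variables are fair coins. The selector is thus a direct cause of every group variable.

By the Vandermonde determinant, there are small numbers $c_h$ with

$$\sum_hc_h\ne0,\qquad\sum_hc_h\lambda_h^k=0\quad(1\le k\le s).$$

To *activate* $(A,y)$, change the probability that $X_y=1$ to $\frac12+c_h$ when $X_0=(A,y)$, $H=h$, and all variables in $A$ equal 1. If $y\in S$, this changes $Q(S,\cdot)$ by a multiple of $\sum_hc_h\lambda_h^{|S\cap A|}$. So it alters an experiment exactly when $y\in S$ and $S\cap A=\emptyset$. We then say that $S$ *exposes* the site.

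Activation adds the edges from $A$ to $y$ to $D$. With at most one active site per group we obtain an $r$-model, and different choices give different graphs. The oracle's answer to $S$ is determined by the active sites that $S$ exposes, so we may tell the strategy these sites directly.

Consider one group and any list of $m\le\frac s2\log_2n-1$ experiments. For each $A$, let $U(A)$ consist of the group's variables that are randomized in every listed experiment that randomizes all of $A$. Then $A\subseteq U(A)$, and $(A,y)$ is unexposed for every $y\in U(A)\setminus A$. There are at most $2^m$ possible sets $U(A)$. Hence the number of $A$ with $|U(A)|\le\sqrt n$ is at most

$$2^m\binom{\lfloor\sqrt n\rfloor}s\le2^mn^{-s/2}\binom ns\le\frac12\binom ns .$$

Since $s\le\sqrt n/2$, at least a fraction $\phi=1/(4\sqrt n)$ of the group's sites are unexposed.

Now let each group independently be inactive with probability $1/2$, and otherwise have one uniformly chosen active site. Fix the strategy's coins. Given its transcript, the $Y$ groups in which no active site was exposed are independent. In each of them the most probable state is inactivity, which has probability at most $1/(1+\phi)$. Also, $Y$ is at least the number of inactive groups. The success probability is therefore at most

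$$E\big[(1+\phi)^{-Y}\big]\le\Big(\frac12+\frac1{2(1+\phi)}\Big)^n\le e^{-\phi n/4}=e^{-\sqrt n/16}.$$

Averaging over the coins, some model does no better. □

For fixed $r\ge 2$ and large $N$, the coefficient of $\log N$ thus lies between order $r$ and order $r^4\log r$. In particular, the conjectured constant 2 fails for $r\ge10$ even with random designs.

**Theorem 3.8** *Let $r\ge2$. For strategies that find $D$ with probability one in every $r$-model, $N$ experiments are sufficient and in the worst case necessary. If the observed variables have three values, at least $N/\log_2(N+1)$ are necessary.*

**Proof:** The experiments $S=\{1\},\dots,\{N\}$ suffice by the definition of $D$.

For any list of $m<N$ experiments there is a nonzero integer vector $v$ such that $v(S):=\sum_{j\in S}v_j=0$ for every listed $S$. There are finitely many lists, so the entries can be bounded in absolute value by some $B=B(N)$. If $m<N/\log_2(N+1)$ we may take $B=1$, by the usual coin-weighing argument. Indeed $2^N>(N+1)^m$, so two subsets of $V$ have the same intersection sizes with all listed sets, and $v$ can be the difference of their indicators.

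Define a model $M$ in which $H$ is uniform on $\{-1,1\}$ and, given $H=h$, the observed variables are independent with

$$P(X_j=b\mid H=h)=2^{hb}/\kappa\qquad(-B\le b\le B),\qquad\kappa=\sum_{b=-B}^B2^b.$$

Its graph $D$ is empty. Suppose that, with positive probability, the strategy stops on $M$ after a list for which such a $v$ exists. Choose $y$ with $v_y\ne0$, and a small nonzero function $\theta$ on $\{-B,\dots,B\}$ with sum zero. Obtain $M'$ by adding

$$h\,2^{hv_y}\,\theta(x_y)$$

to the conditional probability of $x_y$ whenever $x_i=v_i$ for all $i\ne y$. This changes $Q(S,x)$ only for those $x$, and only if $y\in S$. The change is

$$\frac{\theta(x_y)}{2\kappa^{|S|-1}}\big(2^{v(S)}-2^{-v(S)}\big).\tag{5}$$

It is nonzero for $S=\{y\}$ and some $x_y$. So $M'$ is a 2-model in which every other observed variable is a direct cause of $y$. But (5) vanishes for all listed experiments. The same transcript therefore has positive probability under both models, and the strategy errs on one of them. □

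The model $M'$ hides its edges by cancellation, but assuming faithfulness does not restore a logarithmic bound. Call a model *faithful* if in every experiment, for some choice of the randomizing distributions, d-connected observed variables are dependent given the corresponding observed conditioning set.

**Theorem 3.9** *For even $N$, a strategy that finds $D$ with probability one in every faithful 4-model needs at least $N/2$ experiments in the worst case.*

**Proof:** Let $n=N/2$. The DAG $G$ has observed vertices $Z_1,\dots,Z_n,X_1,\dots,X_n$ and binary latent roots $H,H^*$. Both latent variables are parents of every $X_j$. The other edges are $X_i\to X_j$ for $i<j$ and $Z_i\to X_j$ for $i\ne j$.

Each observed variable has two coordinates, which belong to independent systems. The second coordinates, together with $H^*$, form a positive faithful model for $G$ with $H$ omitted. One exists because almost all parameters are faithful to each of the finitely many manipulated graphs (Meek, 1995).

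In the first coordinates, the $Z_i$ are fair coins. Given $H$, the variable $X_j$ has the law used in Theorem 3.8 if $z_i=0$ for all $i<j$, and is uniform otherwise. A conditional dependence in either system persists in their product, so the whole model is faithful to $G$.

Given fewer than $n$ experiments, choose $v$ for the $X$ variables as before. Let $y$ be the last index with $v_y\ne0$. Make the same change to the first coordinate of $X_y$, this time in the context

$$z_y=1,\qquad z_i=0\ \ (i\ne y),\qquad x_i=v_i\ \ (i<y).$$

In this context the later variables do not depend on $H$. The change in $Q$ is again a multiple of $2^{v(S)}-2^{-v(S)}$, so it is invisible in the listed experiments. The new model has the DAG $G'$ obtained by adding $Z_y\to X_y$. It remains to show that it is faithful to $G'$.

Fix an experiment, two observed variables and a conditioning set. Connections already present in $G$ give dependence through the second coordinates. To find the new ones, recall that d-separation is separation in the moral graph of the ancestors of the variables involved (Lauritzen et al., 1990). Nothing changes unless $X_y$ is free and among these ancestors.

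Suppose another free $X_k$ is also among them. Then so is its parent $Z_y$, and $G$ and $G'$ give the same ancestors. Each new moral edge joins $Z_y$ to $X_y$ or to a parent of $X_y$. Both ends were already adjacent to the unobserved $H$, so no separation changes.

Otherwise the ancestors consist of $X_y$ and independent roots. The new connections are between $Z_y$ and $X_y$, and between $Z_y$ and another observed parent $W$ of $X_y$ given $X_y$. Working in the first coordinates, condition on values that match the context above, and choose $x_y$ with $\theta(x_y)\neq 0$. The likelihood ratio of $x_y$ under $z_y=1$ against $z_y=0$ differs from 1, which gives the first dependence. If $W$ is also fixed, the ratio differs from 1 at the context value of $W$ and equals 1 at its other values. This gives the second. □

In this proof $G$ and $G'$ have different independence relations only when $X_y$ is the first free $X$ variable. An oracle that reported only independence would therefore test one $y$ per experiment, and would need order $N$ experiments even with a random design. Theorem 3.6 depends on having the distributions.

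Finally we limit the number of variables randomized in one experiment.

**Lemma 3.10** *Let $g$ be an $R$-sum on $n$ elements that is not identically zero. Let the complement $I$ of $S$ contain each element independently with probability $q\le1/2$. For every integer $L$,*

$$\Pr[g(S)\ne0,\ |I|\le L+R-1]\ge q^{R-1}\Pr[\mathrm{Bin}(n,q)\le L].$$

**Proof:** We use induction on $n$. The case $n=0$ is immediate. Let $g_0,g_1$ be the restrictions of $g$ to $j\notin S$ and $j\in S$. If both are nonzero, apply the hypothesis with $L-1$ and $L$ respectively, and average.

If one is zero, the other is a nonzero multiple of $g_1-a_{1j}g_0$. The first character cancels in this difference, so it is an $(R-1)$-sum. That branch has probability at least $q$ and adds at most one element to $I$. Apply the hypothesis with $R-1$ and $L$, and use $\Pr[\mathrm{Bin}(n-1,q)\le L]\ge\Pr[\mathrm{Bin}(n,q)\le L]$. □

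**Theorem 3.11** *Fix $r\ge2$, and suppose each experiment randomizes at most $K$ variables, where $4r\le K\le N$. Then $O\big((N/K)^{2r}\log(N/\delta)\big)$ random experiments determine the direct causes of any $r$-model with probability at least $1-\delta$, with a constant depending on $r$. In the worst case, at least $\frac16\big((N-1)/K\big)^{r-1}$ are necessary for success probability $2/3$.*

**Proof:** Select each variable for randomization independently with probability $q=K/(4N)$. If more than $K$ are selected, observe passively instead. Put $L=K-2r\ge K/2$. By Markov's inequality, $\Pr[\mathrm{Bin}(N,q)\le L]\ge1/2$.

For property (a), require $j\in S$ and $i\notin S$, and apply Lemma 3.10 with $R=2r$ to the other variables. This gives probability at least $q^{2r}/4$. For (b), Lemma 3.3 shows that $f'-f$ is not identically zero, so Lemma 3.10 gives at least the same bound. Sufficiency follows from Lemma 3.5.

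For necessity, use the construction of Theorem 3.7 with one group of $N-1$ variables and one uniformly chosen active site. An experiment exposes at most a fraction $(K/(N-1))^{r-1}$ of the sites. Fix the strategy's coins, and follow the run in which nothing is found. The strategy gives the same answer for all sites left unexposed by that run, and this answer is right for at most one of them. Its success probability with $m$ experiments is thus at most $m(K/(N-1))^{r-1}+\frac12$. □

## 4 DISCUSSION

Randomizing a treatment protects against confounders of that treatment. Our results show that randomizing the *choice* of treatment variables protects against confounding among the variables left free. With one hidden bit it reduces the worst case from $N$ experiments to order $\log N$. Latent variables also raise the value of large experiments: for $r\ge3$, the cost of limiting their size grows faster than linearly in $N/K$. The upper bounds cover mixtures of $r$ positive systems with a common causal order, provided condition 3 holds for the mixture.

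The results count experiments and assume exact distributions. We give no bound on sample size or computation. In a dense graph an edge may act only in a very rare context, and then large samples are unavoidable. The bound $r$ must be known, and it grows exponentially with the number of latent variables. Some of our lower bounds use observed variables with large ranges. Feedback and selection bias are not treated.

Two questions remain. The first is the dependence on $r$, where we expect the lower bound of order $r\log N$ to be nearer the truth. The second concerns mixtures of DAGs with conflicting causal orders. Equation (1) still holds for them, but (4) need not hold along any single order, so our proof does not apply. We conjecture that, for each fixed $r$, a number of random experiments polylogarithmic in $N$ determines with high probability the direct causes in any positive mixture of $r$ DAGs.

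**References**

R. Addanki, S. P. Kasiviswanathan, A. McGregor, and C. Musco (2020). *Efficient Intervention Design for Causal Discovery with Latents.* ICML. arXiv:2005.11736.

E. Arıkan (2009). *Channel Polarization: A Method for Constructing Capacity-Achieving Codes for Symmetric Binary-Input Memoryless Channels.* IEEE Transactions on Information Theory, 55.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1989). *Learnability and the Vapnik–Chervonenkis Dimension.* Journal of the ACM, 36.

F. Eberhardt (2013). *Experimental Indistinguishability of Causal Structures.* Philosophy of Science, 80, 684–696.

F. Eberhardt, C. Glymour, and R. Scheines (2005). *On the Number of Experiments Sufficient and in the Worst Case Necessary to Identify All Causal Relations Among N Variables.* UAI. arXiv:1207.1389.

D. Haussler and E. Welzl (1987). *ε-Nets and Simplex Range Queries.* Discrete and Computational Geometry, 2.

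H. Hu, Z. Li, and A. Vetta (2014). *Randomized Experimental Design for Causal Graph Discovery.* NIPS.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer (2011). *Noisy-OR Models with Latent Confounding.* UAI.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer (2012). *Learning Linear Cyclic Causal Models with Latent Variables.* Journal of Machine Learning Research, 13.

M. Kocaoglu, K. Shanmugam, and E. Bareinboim (2017). *Experimental Design for Learning Causal Graphs with Latent Variables.* NIPS.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer (1990). *Independence Properties of Directed Markov Fields.* Networks, 20.

B. Lovitz and F. Petrov (2023). *A Generalization of Kruskal's Theorem on Tensor Decomposition.* Forum of Mathematics, Sigma, 11.

B. Mazaheri, S. Gordon, Y. Rabani, and L. Schulman (2026). *Causal Discovery in Mixtures of Populations.* UAI. arXiv:2311.07454.

C. Meek (1995). *Strong Completeness and Faithfulness in Bayesian Networks.* UAI.

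R. Nasser and E. Telatar (2016). *Polar Codes for Arbitrary DMCs and Arbitrary MACs.* IEEE Transactions on Information Theory, 62.

L. Rónyai, L. Babai, and M. K. Ganapathy (2001). *On the Number of Zero-Patterns of a Sequence of Polynomials.* Journal of the American Mathematical Society, 14.

B. Varıcı, D. A. Katz, D. Wei, P. Sattigeri, and A. Tajer (2024). *Interventional Causal Discovery in a Mixture of DAGs.* NeurIPS. arXiv:2406.08666.
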